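# A Single Fourier Series for E(2)-Steerable Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation and reflection equivariant CNNs on the plane are built from kernels which obey a linear, matrix-valued constraint. Weiler and Cesa solved this constraint for arbitrary representations of O(2), SO(2) and the cyclic and dihedral groups. Here we give a short, self-contained proof of their full result. Pairing a kernel with an input and an output unit vector turns it into a real function of three angles, and the constraint says exactly that this function is periodic and, in the presence of reflections, even or odd. Its Fourier series gives all of the kernel bases at once, together with their completeness and linear independence.

## 1 Introduction

Many equivariant networks for planar images are instances of *steerable CNNs* [1]. To implement such a network, one needs a basis of the kernels which are compatible with the transformation laws of its features. A basis of angular harmonics is especially useful, since it can be bandlimited before it is sampled on a pixel grid.

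Following work on special cases [2, 3], Weiler and Cesa [4] found such a basis for every closed subgroup of O(2) and every pair of real representations. They reduce the problem to irreducible representations (irreps) and project the constraint onto matrix-valued harmonics, in seventeen cases according to the group and the dimensions of the irreps. Later derivations proceed through a Wigner–Eckart theorem for compact groups [5, 6] or through group averaging [7], and express the answer in Clebsch–Gordan coefficients. The most elementary one that we know is due to Garbarz [8], who solves the constraint at one point and transports the solution along its orbit. This is very effective for SO(2) and O(2). It does not by itself give the harmonic bases of the finite groups, whose orbits do not fill a circle.

In this work we treat all groups and all pairs of irreps by one argument. We describe the input and output unit vectors by angles, just like the position on the circle. A rotation then *shifts* all three angles and a reflection *negates* them. What remains is to recognize the periodic and the even or odd functions from their Fourier series.

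The ingredients are classical. Turning an equivariant map into an invariant function by pairing it with an auxiliary vector is a standard device of invariant theory [9, Ch. XII]. Angular Fourier expansions are used in [2, 3, 4], and the block reduction and the notation for the basis are taken from [4]. Our contribution is to expand in the two feature angles as well as in the spatial angle, which removes the matrix computations and the separate derivations.

## 2 Steerable kernels on the plane

Sections 2.1 and 2.2 fix the setting, Section 2.3 reduces the constraint to irreps, and Section 2.4 states the solution. Its proof is given in Appendix B.2. No result on steerable kernels is assumed, and the description of the irreps is proved in Appendix A.

### 2.1 Groups and field types

Angles are elements of $\mathbb T=\mathbb R/2\pi\mathbb Z$. As in [4], the group $G$ is one of $\mathrm{SO}(2)$, $\mathrm O(2)$, $\mathrm C_N$ and $\mathrm D_N$, where $\mathrm D_1$ is the reflection group. We set $N=0$ for the two continuous groups and read congruence modulo $0$ as equality. In every case the rotations in $G$ are the $r_\theta$ with $\theta\in\Theta:=\{\theta\in\mathbb T: N\theta=0\}$, and for an integer $\nu$,

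$$
e^{i\nu\theta}=1\quad\forall\theta\in\Theta\qquad\Longleftrightarrow\qquad \nu\equiv0\pmod N. \tag{1}
$$

If $G$ contains reflections, we fix one of them, $\sigma$, and measure the polar angle $\phi$ from its axis. An arbitrary axis is thereby covered. The group is generated by the maps $r_\theta:\phi\mapsto\phi+\theta$ and, if present, $\sigma:\phi\mapsto-\phi$. Conditions involving $\sigma$ are to be omitted for groups without reflections.

Representations are real, finite-dimensional and continuous. Let $R(\theta)$ denote the $2\times2$ rotation matrix. After a change of basis, every representation is a direct sum of irreps of the following two forms (Appendix A):

$$
\begin{aligned}
d=2:&\qquad \psi(r_\theta)=R(m\theta), &&\psi(\sigma)=(-1)^p\operatorname{diag}(1,-1),\\
d=1:&\qquad \psi(r_\theta)=\cos(m\theta), &&\psi(\sigma)=(-1)^p,\qquad\text{where } 2m\equiv0 \pmod N.
\end{aligned}\tag{2}
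$$

We call $d$ the dimension, $m\in\mathbb Z$ the frequency and $p\in\{0,1\}$ the parity of $\psi$. For $d=1$, the condition on $m$ means that $m\theta\in\{0,\pi\}$ for all $\theta\in\Theta$.

### 2.2 The kernel constraint

Given representations $\rho_{\rm in}$ and $\rho_{\rm out}$, a kernel $k:\mathbb R^2\to\mathbb R^{c_{\rm out}\times c_{\rm in}}$ is *steerable* if

$$
k(gx)=\rho_{\rm out}(g)\,k(x)\,\rho_{\rm in}(g)^{-1}\qquad\forall g\in G. \tag{3}
$$

Kernels are square integrable. Equations and series are understood in $L^2$, and a *basis* is a family in which every element has a unique convergent expansion. The pointwise constraint at the origin is treated in Appendix B.3.

The radius plays no role. For any orthonormal basis $(\eta_a)$ of $L^2(\mathbb R^+,r\,dr)$, a kernel has a unique expansion $k=\sum_a\eta_a(r)k_a(\phi)$. Since $G$ preserves $r$, the kernel $k$ satisfies (3) if and only if each $k_a$ does. It therefore suffices to find a basis of the steerable kernels on the circle. Its products with the $\eta_a$ form a basis on the plane.

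### 2.3 Reduction to pairs of irreps

Choose changes of basis with $Q_{\rm out}\rho_{\rm out}Q_{\rm out}^{-1}=\bigoplus_j\psi_j$ and $Q_{\rm in}\rho_{\rm in}Q_{\rm in}^{-1}=\bigoplus_l\psi'_l$, all summands being of the form (2). These sums are block diagonal. Hence $k$ satisfies (3) if and only if, for all $j$ and $l$, the $(j,l)$ block $\kappa$ of $Q_{\rm out}kQ_{\rm in}^{-1}$ satisfies

$$
\kappa(g\phi)=\psi(g)\,\kappa(\phi)\,\psi'(g)^{-1}\qquad\forall g\in G, \tag{4}
$$

where $\psi=\psi_j$ and $\psi'=\psi'_l$. A basis for (3) is thus given by the kernels

$$
Q_{\rm out}^{-1}\;\overline b^{\,jl}\;Q_{\rm in}, \tag{5}
$$

where $(j,l)$ runs over the blocks, $b$ runs over a basis of solutions of (4), and $\overline b^{\,jl}$ has $b$ in block $(j,l)$ and zeros elsewhere.

### 2.4 One solution for all groups and irreps

Let the output irrep $\psi$ have dimension, frequency and parity $(d,m,p)$, and let those of the input irrep $\psi'$ be $(d',n,q)$. Define

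$$
b_{\mu,\gamma,s}(\phi):=\text{the upper left } d\times d' \text{ block of }\ R(\mu\phi+\gamma)\operatorname{diag}(1,s)
$$

for $\gamma\in\{0,\frac\pi2\}$ and $(\mu,s)$ in the index set

$$
I:=\begin{cases}
\mathbb Z\times\{\pm1\}& d=d'=2,\\
\mathbb Z\times\{-1\}& d\ne d',\\
\mathbb Z_{\ge0}\times\{-1\}& d=d'=1.
\end{cases}
$$

**Theorem** (Weiler and Cesa [4]). *An orthogonal basis of the solutions of (4) is formed by those nonzero $b_{\mu,\gamma,s}$, with $(\mu,s)\in I$ and $\gamma\in\{0,\frac\pi2\}$, which satisfy*

$$
\boxed{\ \mu\equiv m-sn\pmod N\qquad\text{and, if $G$ contains reflections,}\qquad \gamma=\tfrac\pi2\,\big((p+q)\bmod2\big).\ } \tag{6}
$$

*Consequently, (5) and (6) give a complete basis of steerable kernels for arbitrary $\rho_{\rm in}$ and $\rho_{\rm out}$.*

Table 1 writes these kernels out. The reason for (6) is that $b_{\mu,\gamma,s}(\phi)$, paired with an output unit vector at angle $\alpha$ and an input unit vector at angle $\beta$, is the plane wave

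$$
\cos(\mu\phi-\alpha+s\beta+\gamma).
$$

A rotation advances its phase by $(\mu-m+s n)\theta$, and $\gamma$ decides whether it is even or odd. Appendix B.2 gives the proof.

| $d\times d'$ | $\mu$ modulo $N$ | range | $\gamma=0$ | $\gamma=\frac\pi2$ |
|---|---|---|---|---|
| $1\times1$ | $m+n$ | $\mu\ge0$ | $C$ | $-S$ (for $\mu\neq0$) |
| $1\times2$ | $m+n$ | $\mu\in\mathbb Z$ | $\begin{bmatrix}C&S\end{bmatrix}$ | $\begin{bmatrix}-S&C\end{bmatrix}$ |
| $2\times1$ | $m+n$ | $\mu\in\mathbb Z$ | $\begin{bmatrix}C\\S\end{bmatrix}$ | $\begin{bmatrix}-S\\C\end{bmatrix}$ |
| $2\times2$, $s=-1$ | $m+n$ | $\mu\in\mathbb Z$ | $\begin{bmatrix}C&S\\S&-C\end{bmatrix}$ | $\begin{bmatrix}-S&C\\C&S\end{bmatrix}$ |
| $2\times2$, $s=+1$ | $m-n$ | $\mu\in\mathbb Z$ | $\begin{bmatrix}C&-S\\S&C\end{bmatrix}$ | $\begin{bmatrix}-S&-C\\C&-S\end{bmatrix}$ |

*Table 1: The angular bases, with $C=\cos\mu\phi$ and $S=\sin\mu\phi$. For $\mathrm{SO}(2)$ and $\mathrm C_N$, take both values of $\gamma$. For $\mathrm O(2)$ and $\mathrm D_N$, take $\gamma=0$ if the two parities agree and $\gamma=\frac\pi2$ if they differ.*

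## 3 Conclusions

The planar kernel constraint is a periodicity and parity condition on one scalar function. Its solutions are indexed by the plane waves of that function: the rotations in $G$ select the frequencies, and a reflection selects the phase. The argument relies on a special feature of the plane, namely that the unit sphere of every real irrep is an abelian group, either a circle or a pair of points. For other compact groups, the general methods of [5, 6, 8] remain the appropriate tools.

# Appendix

## A The real irreps of O(2) and its subgroups

The form (2) is textbook material. We include a proof to keep the paper self-contained.

Averaging an inner product over $G$ makes it invariant. Invariant subspaces then have invariant orthogonal complements, so every representation is a direct sum of irreps.

Let $\rho$ be an irrep. The matrices $\rho(r_\theta)$ commute and therefore have a common complex eigenvector $w$. Its eigenvalue is a continuous character of the circle or cyclic group $\Theta$, so $\rho(r_\theta)w=e^{im\theta}w$ for some integer $m$.

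If $G$ contains $\sigma$, the relation $r_\theta\sigma=\sigma r_{-\theta}$ shows that $\rho(\sigma)\overline w$ lies in the same eigenspace. At least one of $w+\rho(\sigma)\overline w$ and $i\,(w-\rho(\sigma)\overline w)$ is nonzero. Replacing $w$ by it, we may assume that $\rho(\sigma)\overline w=w$.

Writing $w=v_1-iv_2$ with real $v_1,v_2$, we get

$$
\begin{aligned}
\rho(r_\theta)v_1&=\phantom{-}\cos(m\theta)\,v_1+\sin(m\theta)\,v_2,&\qquad\rho(\sigma)v_1&=v_1,\\
\rho(r_\theta)v_2&=-\sin(m\theta)\,v_1+\cos(m\theta)\,v_2,&\qquad\rho(\sigma)v_2&=-v_2.
\end{aligned}
$$

By irreducibility, $v_1$ and $v_2$ span the whole space. If they are independent, this is (2) with $d=2$. Otherwise the space is a real line, on which $\rho(\sigma)=\pm1$ and $e^{im\theta}$ is real. Then $2m\equiv0 \pmod N$ by (1), and we obtain (2) with $d=1$. ∎

## B Solution of the constraint for irreps

### B.1 Correspondence with the known tables

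Table 1 contains all five tables of [4, Appendix F.3]. Setting $N=0$ gives those for SO(2) and O(2). Taking $N\ge1$ gives those for $\mathrm C_N$ and $\mathrm D_N$, where a one-dimensional irrep has frequency $0$ or, for even $N$, frequency $N/2$. The table for the reflection group is the first row for $\mathrm D_1$.

One convention needs attention. The two-dimensional irreps defined in [4] have parity $0$, and with this choice (6) gives the boxed formulas of [4, Appendix F.4]. In the printed tables for O(2) and $\mathrm D_N$, the two values of $\gamma$ are interchanged in the $1\times2$ and $2\times1$ entries. Garbarz [8] points out this interchange for O(2). The printed entries are what (6) gives if all two-dimensional irreps are assigned parity $1$, which amounts to conjugating them by $R(\frac\pi2)$. Allowing both parities in (2), as is also done in [10], covers both versions.

### B.2 Derivation

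**Step 1: A function of three angles.** Put $A_1=\{0,\pi\}$ and $A_2=\mathbb T$. The unit vectors of $\mathbb R^d$ are the $u_d(\alpha)$ with $\alpha\in A_d$, where

$$
u_1(\alpha)=\cos\alpha,\qquad u_2(\alpha)=(\cos\alpha,\sin\alpha)^T .
$$

In both dimensions, (2) says that

$$
\psi(r_\theta)\,u_d(\alpha)=u_d(\alpha+m\theta),\qquad \psi(\sigma)\,u_d(\alpha)=(-1)^p\,u_d(-\alpha). \tag{7}
$$

To any $\kappa\in L^2(\mathbb T)^{d\times d'}$ we associate the real function

$$
F_\kappa(\phi,\alpha,\beta):=u_d(\alpha)^T\,\kappa(\phi)\,u_{d'}(\beta)\qquad\text{on the group } X:=\mathbb T\times A_d\times A_{d'}.
$$

The mean of $u_du_d^T$ over $A_d$ is $\frac1d\,\mathrm{id}$, so the mean of $F_\kappa^2$ over $\alpha$ and $\beta$ is $\frac1{dd'}$ times the squared Frobenius norm of $\kappa(\phi)$. The linear map $\kappa\mapsto F_\kappa$ is therefore an isometry up to a constant factor, and in particular injective.

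As the irreps (2) are orthogonal, (4) can be written as $\psi(g)^T\kappa(g\phi)\psi'(g)=\kappa(\phi)$. Pairing both sides with unit vectors and using (7), we see that (4) is equivalent to

$$
F_\kappa(\phi+\theta,\ \alpha+m\theta,\ \beta+n\theta)=F_\kappa(\phi,\alpha,\beta)\qquad\forall\theta\in\Theta, \tag{8}
$$

together with, if $G$ contains reflections,

$$
F_\kappa(-\phi,-\alpha,-\beta)=(-1)^{p+q}\,F_\kappa(\phi,\alpha,\beta). \tag{9}
$$

**Step 2: Its Fourier series.** Expanding the entries of $\kappa$ in Fourier series, and those of the unit vectors by Euler's formula, gives

$$
F_\kappa=\sum\nolimits_\ell c_\ell\,e^{i\ell},
$$

where $\ell$ runs over the distinct maps $X\to\mathbb T$ of the form $\mu\phi\pm\alpha\pm\beta$ with $\mu\in\mathbb Z$. The $e^{i\ell}$ are distinct characters of $X$ and hence orthonormal.

Each pair $\{\ell,-\ell\}$ is represented by

$$
\ell_{\mu,s}:=\mu\phi-\alpha+s\beta
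$$

for exactly one $(\mu,s)\in I$. Indeed, the sign of an angle in $A_1$ is immaterial. The choice between $\ell$ and $-\ell$ is used to fix the sign of $\alpha$ if $d=2$, otherwise that of $\beta$ if $d'=2$, and otherwise that of $\mu$.

Since $F_\kappa$ is real, we can combine the terms of each pair into

$$
F_\kappa=\sum_{(\mu,s)\in I}\ \sum_{\gamma\in\{0,\pi/2\}}\lambda_{\mu,\gamma,s}\,\cos(\ell_{\mu,s}+\gamma),\qquad\lambda_{\mu,\gamma,s}\in\mathbb R. \tag{10}
$$

If $\ell_{\mu,s}=-\ell_{\mu,s}$, which happens only for $d=d'=1$ and $\mu=0$, the function with $\gamma=\frac\pi2$ is zero and is omitted. The remaining functions are nonzero and orthogonal.

The shift in (8) multiplies $c_{\pm\ell_{\mu,s}}$ by $e^{\pm i(\mu-m+sn)\theta}$. By (1), condition (8) holds if and only if (10) contains only terms with $\mu\equiv m-sn\pmod N$. The terms with $\gamma=0$ are even on $X$ and those with $\gamma=\frac\pi2$ are odd. So (9) holds if and only if (10) contains only terms with $\gamma=\frac\pi2((p+q)\bmod2)$. These are the conditions (6).

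**Step 3: Back to kernels.** The matrix $R(\mu\phi+\gamma)\operatorname{diag}(1,s)$ sends $u_2(\beta)$ to $u_2(\mu\phi+\gamma+s\beta)$, whose inner product with $u_2(\alpha)$ is $\cos(\ell_{\mu,s}+\gamma)$. On $A_1$ we have $u_2=(u_1,0)^T$, so only the upper left $d\times d'$ block enters this pairing. Thus

$$
F_{b_{\mu,\gamma,s}}=\cos(\ell_{\mu,s}+\gamma).
$$

By the isometry of Step 1, the nonzero $b_{\mu,\gamma,s}$ are orthogonal, and (10) says that $\kappa=\sum\lambda_{\mu,\gamma,s}\,b_{\mu,\gamma,s}$. By Step 2, $\kappa$ solves (4) exactly when this expansion involves only indices satisfying (6). This proves the theorem. ∎

### B.3 The value at the origin

At $x=0$, the constraint (3) says that $k(0)$, regarded as a constant kernel on the circle, is steerable. The basis elements with $\mu=0$ are constant, while all others have mean zero. Taking the mean of the expansion of a constant kernel shows that the elements with $\mu=0$ form a basis of the admissible values $k(0)$. This is the rule of [4] for the origin.

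## C Comparison with other derivations

**Projection on matrix harmonics.** The derivation in [4] evaluates the projections of both sides of (4) separately for the different matrix shapes. It redoes part of this work for the frequency $N/2$ irreps, and then intersects with the reflection-equivariant kernels. In Appendix B.2, equation (7) puts all irreps on the same footing. The matrix shape affects only the choice of labels in $I$, and no projection has to be computed.

**Complex irreps.** Between two complex irreps of SO(2), the frequency rule is immediate [2]. Recovering the full real solution space takes further work, and half of it is easily missed [4, Appendix F.5]. One-dimensional real irreps and reflections must then still be incorporated. Here the passage to real solutions is just the passage from $e^{\pm i\ell}$ to $\cos\ell$ and $\sin\ell$.

**Clebsch–Gordan methods.** The theorems of [5, 6, 7] apply to far more groups. To extract the planar tables from them, one still has to supply the harmonic basis functions, the Clebsch–Gordan coefficients and the endomorphisms of the real irreps for each group. Our derivation needs neither the general theorem nor the last two ingredients.

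**Transport along orbits.** For a single pair of irreps of SO(2) or O(2), the method of [8] is as short as ours, with the stabilizer constraint being solved pair by pair. For $\mathrm C_N$ and $\mathrm D_N$, however, a circle consists of infinitely many orbits. The method then parameterizes the solutions by functions on a fundamental arc, and a further Fourier argument is required to find the harmonic basis and prove it complete. The three steps of Appendix B.2 settle the finite and the continuous groups together.
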